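# On the capture of linear Riemannian tangent space patterns by target-independent activity in M/EEG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models in the Riemannian tangent space of covariance matrices are interpreted by converting their weights into spatial patterns. For classical linear decoders, patterns are preferred to weights because activity that is independent of the target does not enter them. Here, we ask whether Riemannian patterns share this property, and prove that they do not. A single target-independent artifact adds an explicit term that grows with the mean absolute deviation of its log-power. Under a generic condition, it draws *all* patterns to its own topography. For one encoding source in an arbitrary independent background, we determine the exact worst-case error of the leading pattern, for any number of channels. The error stays below 45° if the whitened covariance matrices have condition numbers below $\kappa_*\approx20.92$, and jumps to 90° above this value. Without such a restriction, no other transformation of the fitted parameters can identify the source topography.

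## I. Introduction

A decoder for magnetoencephalography or electroencephalography (M/EEG) must cancel activity that is unrelated to its target. Its weights therefore depend on that activity. Haufe et al. [1] showed how to convert the weights into patterns from which such distractors drop out. This conversion underlies the interpretation of common spatial patterns (CSP) [2] and source power co-modulation (SPoC) [3]. Immunity to distractors has since become a test for explanation methods in general [4], [5].

Kobler et al. [6] carried the conversion over to Riemannian tangent space models. They showed that it recovers the true topographies under the generative model of [7], in which one matrix diagonalizes all covariance matrices. Xu et al. [8] derived related filters from the weights, assuming approximate joint diagonalization, and found their ordering empirically less affected by artifacts than that of CSP. Recently, Li et al. [9] combined the procedure of [6] with one square mixing matrix per domain.

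These analyses allow no more sources than channels. They do not cover a brain source and a fluctuating artifact on top of full-rank sensor noise. The distinction matters for interpretation. In [6], an ocular leading pattern was read as evidence that eye activity confounded the decoder, and SPoC supported that reading. Could the Riemannian pattern have been ocular even if eye activity had been independent of the target?

In this work, we show that it could. We identify the mechanism, find the sharp limit on its size, and show that post-processing the model parameters cannot remove it. The next section defines the models and patterns. Section III states the results, and the appendix contains the proofs.

## II. Materials and Methods

### A. Generative models

An observation is a pair $(C,y)$. The covariance matrix $C$ takes values in a compact set of positive definite $P\times P$ matrices, where $P\ge2$. The target satisfies $\mathbb Ey=0$ and $\mathbb Ey^2=1$. As in the proof in [6], we work with exact covariance matrices and population averages.

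In the **artifact model**, arbitrary clean data $(C^0,y)$ are contaminated by one source with a unit-norm topography $u$:

$$C=C^0+q\,uu^T.\tag{1}$$

The power $q\ge0$ is bounded and independent of $(C^0,y)$.

In the **single-source model**, one source with topography $a\neq0$ and bounded power $p\ge0$ encodes the target:

$$C=N+p\,aa^T.\tag{2}$$

The background $N$ has any compactly supported law on the positive definite matrices and is independent of $(p,y)$. We assume a monotone coupling, meaning that

$$g(p'):=\mathbb E[y\,\mathbf 1\{p>p'\}]\ge0\ \text{ for all }p',\qquad \mathbb E[yp]>0.\tag{3}$$

Up to the sign of $y$, this holds whenever $\mathbb E[y\mid p]$ is monotone and not constant. In particular, it covers the log-linear relation used in [6], [7].

### B. Riemannian tangent space regression model

The geometric mean $\bar C$ is the unique positive definite solution of

$$\mathbb E\log(\bar C^{-1/2}C\bar C^{-1/2})=0.\tag{4}$$

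We use three of its known properties [10], [11]. It commutes with congruences $C\mapsto GCG^T$. It is continuous: $d(\bar C_1,\bar C_2)\le\mathbb E\,d(C_1,C_2)$ for the affine-invariant distance $d$. It is also monotone: $C_1\preceq C_2$ almost surely implies $\bar C_1\preceq\bar C_2$. Monotonicity is proved in [11] for finite supports and extends by continuity.

The features are $v=\mathrm{upper}(\log(\bar C^{-1/2}C\bar C^{-1/2}))$, where $\mathrm{upper}$ is the norm-preserving vectorization of symmetric matrices. Their covariance is $C_v=\mathbb E[vv^T]$. We consider least squares weights $b_c$, which satisfy $C_vb_c=\mathbb E[yv]$. For two classes, linear discriminant analysis gives the same direction.

### C. Channel space patterns

The algorithm of [6] takes $(b_c,\bar C,C_v)$ as input. It forms $d_c=C_vb_c/\sigma_{\hat y}^2$, with $\sigma_{\hat y}^2=b_c^TC_vb_c$, and $C_d=\bar C^{1/2}\exp(\mathrm{upper}^{-1}d_c)\bar C^{1/2}$. The patterns are the eigenvectors of $C_d\bar C^{-1}$, ranked by $\max(\lambda,1/\lambda)$. Define

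$$D=\mathbb E[y\log(\bar C^{-1/2}C\bar C^{-1/2})],\qquad K=\bar C^{1/2}D\bar C^{-1/2}=\mathbb E[y\log(C\bar C^{-1})].$$

Then $C_d\bar C^{-1}=\exp(K/\sigma_{\hat y}^2)$. Thus **the patterns are the eigenvectors of $K$, ranked by absolute eigenvalue**, and each nonzero eigenvalue reports an encoding source. A congruence by $G$ turns $K$ into $GKG^{-1}$.

Let $[p_-,p_+]$ be the convex hull of the support of $p$. Writing $f(p)-f(p_-)$ as an integral gives Hoeffding's identity $\mathbb E[yf(p)]=\int_{p_-}^{p_+}gf'$ for smooth $f$. We combine it with

$$\log X=\int_0^\infty\big[(1+t)^{-1}I-(X+tI)^{-1}\big]dt.\tag{5}$$

For model (2), with $\tilde a=\bar C^{-1/2}a$ and $\tilde N=\bar C^{-1/2}N\bar C^{-1/2}$, this gives

$$D=\int_{p_-}^{p_+}g(p')\,\mathbb E\,L_{\tilde a}(\tilde N+p'\tilde a\tilde a^T)\,dp',\tag{6}$$

where

$$L_a(B)=\int_0^\infty(B+tI)^{-1}aa^T(B+tI)^{-1}dt$$

is the derivative of the logarithm at $B$ in the direction $aa^T$. Note that $L_a(B)\succeq0$ and $L_a(\delta B)=L_a(B)/\delta$.

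SPoC serves as the baseline. Its patterns are the eigenvectors of $\mathbb E[yC]\,(\mathbb EC)^{-1}$, and for two classes they are those of CSP. In model (2), $\mathbb E[yC]=\mathbb E[yp]\,aa^T$. Both methods therefore report exactly one source, with topography $a$, for every background.

## III. Results and Discussion

### A. One artifact can capture all patterns

In model (1), let

$$\xi=\log(1+q),\qquad\mu=\tfrac12\,\mathbb E|\xi-\mathbb E\xi|,\qquad w=\frac{(C^0)^{-1}u}{u^T(C^0)^{-1}u},\qquad h=-\mathbb E[yw].$$

Here $w$ is the minimum-variance beamformer aimed at $u$, computed from the clean data. Since $w^Tu=1$, we have $h^Tu=0$. Let the columns of $U$ be an orthonormal basis of $u^\perp$, and let $K_\perp$ be the matrix $K$ of the projected data $(U^TC^0U,y)$.

**Theorem 1.** *Suppose that $\Lambda^{-1}I\preceq C^0\preceq\Lambda I$. There is a constant $c_\Lambda$, depending only on $\Lambda$, such that for every law of $q$*

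$$\|K-\mu\,uh^T\|\le c_\Lambda.\tag{7}$$

*Fix $u$ and the clean data, and take any sequence of laws of $q$ with $\mu\to\infty$. The eigenvalues of $K$ stay bounded. If no eigenvector of $K_\perp$ is orthogonal to $U^Th$, then all $P$ normalized patterns converge, up to sign, to $u$.*

When $K_\perp$ has distinct eigenvalues, the last condition excludes only $P-1$ hyperplanes of vectors $h$. In the basic example it can be checked directly.

**Corollary 1.** *Let $C=N_0+p\,aa^T+q\,uu^T$ with a constant $N_0\succ0$, coupling (3), and $q$ independent of $(p,y)$. Suppose that $a$ and $u$ are linearly independent and $a^TN_0^{-1}u\ne0$. If $q$ is not constant, exactly two sources are reported. As $\mu\to\infty$, both of their patterns converge, up to sign, to $u$.*

For constant $q$ these data are jointly diagonalizable, and the pattern is exact however strong the artifact is. The error comes from the fluctuation of its log-power. Because $uh^T$ is nilpotent, the growing term in (7) turns the eigenvectors without producing a large eigenvalue.

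The effect is visible at moderate levels. Take $N_0=I$, $u=(0,1)^T$ and $a=(1,1)^T$, so the two topographies are 45° apart. Put $\zeta=\xi-\mathbb E\xi$. When $p$ is scaled to zero, $\bar C\to\mathrm{diag}(1,e^{\mathbb E\xi})$, and (6) gives

$$\frac K{\mathbb E[yp]}\to\begin{pmatrix}1&\chi e^{-\mathbb E\xi}\\ \chi&\mathbb Ee^{-\xi}\end{pmatrix},\qquad\chi=\mathbb E\frac\zeta{e^\zeta-1}.$$

The table evaluates this matrix for an artifact that occurs in half of the observations.

| Artifact level, $10\log_{10}(1+q)$ | 0 dB | 10 dB | 20 dB | 30 dB | 40 dB |
|---|---|---|---|---|---|
| Angle of leading pattern to source | 0° | 6° | 17° | 25° | 31° |
| Angle of leading pattern to artifact | 45° | 39° | 28° | 20° | 14° |
| Second eigenvalue / first eigenvalue | 0 | 0.08 | 0.19 | 0.29 | 0.37 |

At 30 dB, the leading pattern is closer to the artifact than to the only source that encodes the target.

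### B. The exact worst case

We next allow any independent background. We say that the data have *spread* at most $\kappa$ if the condition number of $\bar C^{-1/2}C\bar C^{-1/2}$ is almost surely at most $\kappa$. In this subsection, angles between topographies are measured after whitening by $\bar C^{-1/2}$, which makes them independent of the channel basis.

Let $\Theta(\kappa)$ be the supremum of the angle between $a$ and a leading pattern, over all single-source models with spread at most $\kappa$. Put

$$\rho=\tfrac12\log\kappa,\qquad k_0=\frac\rho{\sinh\rho},\qquad k_1=\sinh\rho,\qquad k_2=\cosh\rho-k_0.$$

Let $\rho_*\approx1.5204$ be the positive root of $\sinh\rho\,(\cosh\rho-1)=2\rho$, and let $\kappa_*=e^{2\rho_*}\approx20.92$.

**Theorem 2.** *The following holds for every $P\ge2$.*

*(a) If $1<\kappa<\kappa_*$, then $\Theta(\kappa)=\frac12\arctan\tau$, where*

$$\tau=\max_{|x|\le1}\frac{\sqrt{1-x^2}\,(k_1+k_2x)}{k_0+k_1x+k_2x^2}.\tag{8}$$

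*Moreover, the largest eigenvalue of $K$ exceeds the sum of all the others.*

*(b) If $\kappa>\kappa_*$, then $\Theta(\kappa)=90^\circ$, and this value is attained. There is a model in which the source reaches only channel 1, while the unique leading pattern is supported on channel 2.*

The bound behaves like $\frac14\log\kappa$ radians near $\kappa=1$. It is about 20° at $\kappa=4$ and 34° at $\kappa=10$, and it tends to 45° as $\kappa\uparrow\kappa_*$. The worst case is therefore discontinuous. The spread does not depend on the unknown decomposition (2), so part (a) is a guarantee in terms of an observable quantity. It requires no joint diagonalization.

The proof rests on a sharp inequality for the derivative of the matrix logarithm.

**Lemma 1.** *Let $B\succ0$ have condition number at most $\kappa\in(1,\kappa_*)$. Let $a,n$ be orthogonal unit vectors and $L=L_a(B)$. Then*

$$2a^TLa-\operatorname{tr}L>0\qquad\text{and}\qquad2|n^TLa|\le\tau\,(2a^TLa-\operatorname{tr}L).\tag{9}$$

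Rank-one updates of matrix functions, and the corresponding derivatives, have been studied for low-rank approximation [12], [13]. Lemma 1 concerns their direction and is closer to Wielandt's inequality [14]. Applying an angle bound of that kind to each resolvent in $L$ separately loses sharpness, because the worst direction changes with $t$. Our proof couples the resolvents through a differential equation.

### C. The model parameters do not determine the topography

One might hope to correct the patterns using $C_v$, which describes the background fluctuations. In general this is impossible.

**Theorem 3.** *Prescribe any positive definite $\bar C$ and $C_v$, and any positive definite $P\times P$ matrix $D_0$. There is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$ and every $a\ne0$, some single-source model with topography $a$ has the prescribed $\bar C$ and $C_v$, and has $D=\eta D_0$. Its target can be taken binary and its background finitely supported.*

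For fixed $\eta$, these models have identical least squares weights. They also have identical ridge weights at every penalty, with or without z-scoring. The same input $(b_c,\bar C,C_v)$ is therefore compatible with every source topography.

The information remains in the untransformed covariance matrices. In model (2), any filter $f$ with $f^Ta\neq0$, including a Riemannian filter, gives

$$\mathbb E[yC]f=\mathbb E[yp]\,(a^Tf)\,a.$$

Comparing a Riemannian pattern with this vector is thus a useful check before attributing the pattern to a confounder.

These results have limits. Theorems 1 and 2 concern unpenalized weights. Theorem 2 treats one encoding source and leaves out the single value $\kappa=\kappa_*$. The constructions for Theorems 2 and 3 use weak sources and large changes in overall amplitude. Finally, we analyzed population bias rather than sampling variance, so the results are compatible with the empirical advantages reported in [6], [8].

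## IV. Conclusion

We examined whether Riemannian tangent space patterns are immune to activity that is independent of the target. One fluctuating artifact is enough to draw all of them to its topography, and the tangent space parameters alone cannot undo the error. For a single encoding source, the leading pattern obeys a sharp, dimension-free error bound up to a spread of about 20.92. Beyond that value, it can lie entirely on a channel whose power is independent of the target.

## References

[1] S. Haufe et al., "On the interpretation of weight vectors of linear models in multivariate neuroimaging," *NeuroImage* 87, 2014.

[2] B. Blankertz et al., "Optimizing spatial filters for robust EEG single-trial analysis," *IEEE Signal Process. Mag.* 25, 2008.

[3] S. Dähne et al., "SPoC: a novel framework for relating the amplitude of neuronal oscillations to behaviorally relevant parameters," *NeuroImage* 86, 2014.

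[4] R. Wilming et al., "Theoretical behavior of XAI methods in the presence of suppressor variables," *ICML*, 2023.

[5] A. Gjølbye, S. Haufe and L. K. Hansen, "Minimizing false-positive attributions in explanations of non-linear models," arXiv:2505.11210.

[6] R. J. Kobler et al., "On the interpretation of linear Riemannian tangent space model parameters in M/EEG," *IEEE EMBC*, 2021, arXiv:2107.14398.

[7] D. Sabbagh et al., "Predictive regression modeling with MEG/EEG: from source power to signals and cognitive states," *NeuroImage* 222, 2020.

[8] J. Xu, M. Grosse-Wentrup and V. Jayaram, "Tangent space spatial filters for interpretable and efficient Riemannian classification," *J. Neural Eng.* 17, 2020.

[9] S. Li et al., "SPDAlign: interpretable Riemannian alignment for EEG forward modeling shifts," arXiv:2610.06315.

[10] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.* 338, 2003.

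[11] J. Lawson and Y. Lim, "Monotonic properties of the least squares mean," *Math. Ann.* 351, 2011.

[12] B. Beckermann, D. Kressner and M. Schweitzer, "Low-rank updates of matrix functions," arXiv:1707.03045.

[13] P. Kandolf, A. Koskela, S. D. Relton and M. Schweitzer, "Computing low-rank approximations of the Fréchet derivative of a matrix function using Krylov subspace methods," arXiv:2008.12926.

[14] M. Lin and G. Sinnamon, "The generalized Wielandt inequality in inner product spaces," arXiv:1201.6294.

[15] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly* 107, 2000.

## Appendix

Auxiliary symbols are local to each proof, and matrix norms are operator norms.

### Proof of Theorem 1

We start by bounding the geometric mean. Choose orthonormal coordinates with $u=e_P$. All $O(\cdot)$ terms depend only on $\Lambda$. Write

$$C=\begin{pmatrix}S&S\beta\\ \beta^TS&s+\beta^TS\beta\end{pmatrix},$$

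and let $\bar S,\bar\beta,\bar s$ be the corresponding parameters of $\bar C$. The artifact changes only $s$. Moreover, $w^T=(-\beta^T,1)$, so $h^T=(\mathbb E[y\beta]^T,0)$.

Put $\bar\xi=\mathbb E\xi$. We have

$$\Lambda^{-1}\mathrm{diag}(I,e^\xi)\preceq C\preceq\Lambda\,\mathrm{diag}(I,e^\xi).$$

By monotonicity, the same bounds hold for $\bar C$ with $\bar\xi$ in place of $\xi$. Principal blocks and Schur complements preserve this order. Hence the eigenvalues of $S$ and $\bar S$, and the numbers $se^{-\xi}$ and $\bar se^{-\bar\xi}$, lie in $[\Lambda^{-1},\Lambda]$. Also, $\|\beta\|\le\Lambda^2$.

Define

$$G=\begin{pmatrix}\bar S^{-1/2}&0\\-\bar\beta^T&1\end{pmatrix},\quad R=\bar S^{-1/2}S\bar S^{-1/2},\quad\gamma=\bar S^{1/2}(\beta-\bar\beta),\quad x=s/\bar s.$$

Then $G\bar CG^T=\mathrm{diag}(I,\bar s)$ and

$$X:=GC\bar C^{-1}G^{-1}=\begin{pmatrix}R&R\gamma/\bar s\\ \gamma^TR&x+\gamma^TR\gamma/\bar s\end{pmatrix}.$$

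With $J_t=R(R+tI)^{-1}$, the Schur complement of the upper left block of $X+tI$ is

$$\sigma_t=x+t+t\,\gamma^TJ_t\gamma/\bar s.$$

Put $W=\int_0^\infty J_t\sigma_t^{-1}dt$. Block inversion in (5) gives the exact formula

$$\log X=\begin{pmatrix}\log R-\bar s^{-1}\int_0^\infty J_t\gamma\gamma^TJ_t\,\sigma_t^{-1}dt&W\gamma/\bar s\\[3pt] \gamma^TW&\int_0^\infty[(1+t)^{-1}-\sigma_t^{-1}]dt\end{pmatrix}.\tag{A.1}$$

Next, we show that $\gamma$ is bounded. Since $\Lambda^{-2}I\preceq(1+t)J_t\preceq\Lambda^2I$,

$$\Lambda^{-2}\omega I\preceq W\preceq\Lambda^2\omega I,\qquad\omega=\int_0^\infty\frac{dt}{(1+t)\sigma_t}.$$

Equation (4) implies $\mathbb E\log X=0$. Its lower left block gives $\mathbb E[W\gamma]=0$, that is,

$$\bar S^{1/2}\bar\beta=(\mathbb EW)^{-1}\,\mathbb E[W\bar S^{1/2}\beta].$$

The right side has norm at most $\Lambda^4\sup\|\bar S^{1/2}\beta\|$. Thus $\bar\beta$, $\gamma$, $G$ and $G^{-1}$ are all $O(1)$.

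We can now estimate (A.1). For $r>0$ and $\ell=\log(r/x)$,

$$\int_0^\infty\frac{r\,dt}{(r+t)(x+t)}=\frac\ell{1-e^{-\ell}}\in[\ell_+,\ell_++1].\tag{A.2}$$

We have $\log x=\xi-\bar\xi+O(1)$ and $\xi\ge0$. The integral (A.2) with $r=1$ is therefore $O(1+\bar\xi)$, and it bounds $\omega$. Boundedness of $\gamma$, together with $t\le\sigma_t$, gives

$$0\le\frac1{x+t}-\frac1{\sigma_t}\le\frac{O(1)}{\bar s\,(1+t)(x+t)}.$$

The integral of this difference is $O(\epsilon)$, where $\epsilon=(1+\bar\xi)e^{-\bar\xi}\le1$. Applying (A.2) to the eigenvalues of $R$ now gives $W=(\bar\xi-\xi)_+I+O(1)$. Hence

$$\log X=\begin{pmatrix}\log R+O(\epsilon)&O(\epsilon)\\(\bar\xi-\xi)_+\gamma^T+O(1)&\xi-\bar\xi+O(1)\end{pmatrix}.\tag{A.3}$$

We multiply by $y$ and take expectations. The variable $\xi$ is independent of $(\beta,y)$, and $\mathbb E(\bar\xi-\xi)_+=\mu$. Undoing the conjugation by $G$ yields

$$K=\begin{pmatrix}\mathbb E[y\log(S\bar S^{-1})]+O(\epsilon)&O(\epsilon)\\ \mu\,\mathbb E[y\beta]^T+O(1)&O(1)\end{pmatrix}.\tag{A.4}$$

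This proves (7).

Finally, let $\mu\to\infty$. Since $\mu\le\bar\xi$, both $\epsilon$ and $\mu\epsilon$ tend to zero. By (A.3), $\mathbb E\log R\to0$. Compactness and uniqueness in (4) show that $\bar S$ converges to the geometric mean of $S$. The upper left block of $K$ therefore converges to $K_\perp$. The matrix $\mathrm{diag}(I,\mu^{-1})\,K\,\mathrm{diag}(I,\mu)$ is bounded, so the eigenvalues of $K$ are bounded.

Consider any limit point $\lambda$, $z=(z_1,z_2)$ of eigenpairs with unit eigenvectors, where $z_1\in\mathbb R^{P-1}$. The upper rows of (A.4) give $K_\perp z_1=\lambda z_1$. The last row, divided by $\mu$, gives $\mathbb E[y\beta]^Tz_1=0$. The hypothesis forces $z_1=0$, so $z=\pm u$. ∎

### Proof of Corollary 1

A fixed congruence and rescaling of the powers give $N_0=I$ and $\|a\|=\|u\|=1$. This changes $\mu$ by a bounded amount. Then $r=a^Tu$ satisfies $0<|r|<1$. On the orthogonal complement of $\mathrm{span}(a,u)$, all covariance matrices equal the identity and $K$ vanishes. We may thus take $P=2$.

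A direct computation gives

$$w^Ta=\frac r{1+p(1-r^2)}.$$

Its derivative in $p$ has a strict, constant sign. Hoeffding's identity and (3) give $h^Ta\neq0$. The scalar $U^Th$ is therefore nonzero, and Theorem 1 gives the convergence.

It remains to show that $D$ is nonsingular when $q$ is not constant. Suppose that $Dn=0$ with $n\ne0$, and let tildes denote whitening by $\bar C$. By (6), there are a value $p'$ and two distinct values of $q$ for which $B=\tilde N_0+p'\tilde a\tilde a^T+q\tilde u\tilde u^T$ satisfies $n^T(B+tI)^{-1}\tilde a=0$ for all $t>0$. Expanding at $t=\infty$ gives $n^T\tilde a=n^TB\tilde a=0$. Thus $\tilde a$ is an eigenvector of both matrices $B$.

Subtracting the two matrices gives $\tilde u^T\tilde a=0$, so $\tilde a$ is also an eigenvector of $\tilde N_0$. Then $u^TN_0^{-1}a=\tilde u^T\tilde N_0^{-1}\tilde a=0$, a contradiction. ∎

### Proof of Lemma 1

We first check that $\tau$ is finite. We have $k_2>0$ and

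$$k_1^2-4k_0k_2=(\cosh\rho-1-2k_0)(\cosh\rho+1-2k_0).\tag{A.5}$$

The second factor is positive. The first is strictly increasing in $\rho$ and vanishes at $\rho_*$. The denominator in (8) is therefore positive for $\rho<\rho_*$.

By scaling, assume that the spectrum of $B$ lies in $[e^{-\rho},e^\rho]$. The claim is immediate if $a$ is an eigenvector, so assume it is not. Define $m(t)>0$ and $s(t)>0$ by

$$m=a^T(B+tI)^{-1}a,\qquad s^2=a^T(B+tI)^{-2}a-m^2.$$

These are the lengths of the components of $(B+tI)^{-1}a$ along and orthogonal to $a$. With integrals over $t\in(0,\infty)$,

$$2a^TLa-\operatorname{tr}L=\int(m^2-s^2),\qquad|n^TLa|\le\int ms.$$

Both claims follow once we show that

$$\Psi:=\int\big[\tau(m^2-s^2)-2ms\big]\ge0.\tag{A.6}$$

We use the classical method of comparison with a field of curves. The curves come from spectra concentrated at the two endpoints.

*Step 1: two-point spectra.* Define $H(t)$ and $\Delta(t)$ by $H\pm\Delta=(t+e^{\mp\rho})^{-1}$. For $|x|\le1$, put

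$$c=\sqrt{1-x^2},\qquad M=H+x\Delta,\qquad\Sigma=c\Delta.$$

Then $M$ and $\Sigma$ are the values of $m$ and $s$ when $a$ has spectral weights $(1\pm x)/2$ at the eigenvalues $e^{\mp\rho}$. Elementary integration gives $\int(H^2-\Delta^2)=k_0$, $2\int H\Delta=k_1$ and $2\int\Delta^2=k_2$. Hence

$$\int(M^2-\Sigma^2)=k_0+k_1x+k_2x^2,\qquad2\int M\Sigma=c\,(k_1+k_2x).\tag{A.7}$$

Let

$$\psi(t,x)=\tau(M^2-\Sigma^2)-2M\Sigma,\qquad F(t,x)=\int_t^\infty\psi(t',x)\,dt',\qquad V(x)=F(0,x).$$

By (8) and (A.7), $V\ge0$ on $[-1,1]$.

*Step 2: $V$ is convex.* Differentiation gives

$$c^3V''/k_2=k_1/k_2+x+2xc^2+2\tau c^3.\tag{A.8}$$

Since $k_0\ge1/\cosh\rho$, we have $k_1/k_2\ge\coth\rho=(1+k_1^{-2})^{1/2}$. Taking $x=0$ in (8) gives $\tau\ge k_1$.

If $k_1\le1$, then $k_1/k_2\ge\sqrt2$, while $x+2xc^2=3x-2x^3\ge-\sqrt2$. Thus (A.8) is nonnegative.

If $k_1>1$, we use $x\ge-1+c^2/2$ and $2xc^2\ge-2c^2$. The minimum of $2k_1c^3-\frac32c^2$ over $c\ge0$ is $-k_1^{-2}/8$. Thus (A.8) is at least $(1+k_1^{-2})^{1/2}-1-k_1^{-2}/8>0$.

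*Step 3: a general spectrum crosses the field in one direction.* Define $x(t)\in(-1,1)$ by $m(t)=M(t,x(t))$. The spectrum of $(B+tI)^{-1}$ lies in $[H-\Delta,H+\Delta]$. The Bhatia–Davis bound on the variance [15] gives

$$s^2\le(H+\Delta-m)(m-H+\Delta)=\Sigma^2.$$

We also have $m'=-(m^2+s^2)$ and $\partial_tM=-(M^2+\Sigma^2)$. Therefore

$$\Delta\,x'(t)=\Sigma^2-s^2\ge0.$$

Since $2(\Sigma-s)\ge(\Sigma^2-s^2)/\Sigma$, the integrand in (A.6) satisfies

$$\tau(m^2-s^2)-2ms\ge\psi(t,x(t))+(\tau\Delta+M/c)\,x'(t).$$

Now $\frac d{dt}F(t,x(t))=-\psi+x'\,\partial_xF$, and $F(t,\cdot)\to0$ uniformly as $t\to\infty$. Consequently,

$$\Psi\ge V(x(0))+\int_0^\infty Z(t,x(t))\,x'(t)\,dt,\qquad Z:=\partial_xF+\tau\Delta+M/c.\tag{A.9}$$

*Step 4: a lower bound for $Z$.* Fix $x\in(-1,1)$. We have $\Delta'=-2H\Delta$ and

$$\partial_x\psi=2\tau(M\Delta+x\Delta^2)-2c\Delta^2+2xM\Delta/c.$$

Substitution gives

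$$\frac c{M^2}\,\partial_tZ=c^2\omega^2-(2x+4\tau c)\,\omega-1,\qquad\omega:=\frac\Delta M=\Big(\frac{t+\cosh\rho}{\sinh\rho}+x\Big)^{-1}.$$

The quadratic has exactly one positive root, and $\omega$ decreases to zero as $t$ grows. Hence $\partial_tZ$ changes sign at most once, from positive to negative. It follows that $Z(t,x)$ is at least the smaller of its values at $t=0$ and $t=\infty$. These values satisfy $Z(0,x)\ge V'(x)$ and $Z(\infty,x)=0$, so

$$Z(t,x)\ge\min\{V'(x),0\}.$$

We insert this into (A.9). Since $x'\ge0$ and $V$ is convex,

$$\Psi\ge V(x(0))+\int_{x(0)}^{x(\infty)}\min\{V'(x),0\}\,dx=\min_{[x(0),x(\infty)]}V\ge0.\qquad∎$$

### Proof of Theorem 2

We begin with the upper bound. After whitening and rescaling, $\bar C=I$ and $\|a\|=1$. The positive definite matrices with condition number at most $\kappa$ form a convex, relatively closed set. By independence, this set contains $N+p_\pm aa^T$ almost surely, and hence all the matrices appearing in (6). The inequalities (9) are preserved under nonzero positive mixtures, so they hold for $D\succeq0$.

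The first inequality gives $\lambda_{\max}(D)\ge a^TDa>\frac12\operatorname{tr}D$, which proves the eigenvalue claim. Write the leading eigenvector as $a\cos\theta+n\sin\theta$, with a unit vector $n\perp a$ and $0\le\theta\le90^\circ$. It is also the leading eigenvector of the compression of $D$ to $\mathrm{span}(a,n)$. Moreover,

$$a^TDa-n^TDn\ge2a^TDa-\operatorname{tr}D>0.$$

Thus $\theta<45^\circ$ and

$$\tan2\theta=\frac{2|n^TDa|}{a^TDa-n^TDn}\le\tau.$$

For the lower bounds it suffices to take $P=2$. Additional channels can be filled with a scalar multiple of the identity, using the scalar $\delta^{\pm1}$ of the corresponding background below. This leaves the limiting spread unchanged and adds a zero block to $D$.

Fix $\rho'<\rho$ and $x\in(-1,1)$, and let $a=e_1$. Choose $B$ with eigenvalues $e^{\mp\rho'}$, at which $a$ has spectral weights $(1\pm x)/2$. By (A.7), with the constants evaluated at $\rho'$, the matrix $L=L_a(B)$ satisfies

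$$L_{11}-L_{22}=k_0+k_1x+k_2x^2,\qquad2|L_{12}|=\sqrt{1-x^2}\,(k_1+k_2x).\tag{A.10}$$

Let $N$ equal $\delta B$ or $(\delta B)^{-1}$ with equal probability. Independently, let $y=\pm1$ with equal probability, and put $p=\epsilon(1+y)$. As $\epsilon\to0$, the mean $\bar C$ tends to $I$ and the spread tends to $e^{2\rho'}<\kappa$. By (6),

$$2\delta D/\epsilon\to L+\delta^2L_a(B^{-1}).$$

For (a), let $\delta\to0$ and then $\rho'\to\rho$, with $x$ a maximizer in (8). By (A.10), the angle tends to $\frac12\arctan\tau$.

For (b), choose $\rho'\in(\rho_*,\rho)$ and $x=-k_1/(2k_2)$. This value lies in $(-1,0)$, because $2k_2>\cosh\rho'+1>k_1$. By (A.5) and (A.10), $L_{22}>L_{11}$. In addition, conjugate $N$ by $\mathrm{diag}(-1,1)$, independently and with probability one half. The law of $(C,y)$ is then invariant under this conjugation, so $\bar C$ and $D$ are exactly diagonal. The limits of the diagonal entries are unchanged. For small $\delta$, and then small $\epsilon$, we obtain $D_{22}>D_{11}>0$. The leading pattern is $e_2$. ∎

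### Proof of Theorem 3

By congruence and rescaling, assume that $\bar C=I$ and $\|a\|=1$. Denote the prescribed feature covariance by $\Gamma$. Let $y=\pm1$ with equal probability and $C=N+\epsilon(1+y)aa^T$. For a fixed $N\succ0$, put $v=\mathrm{upper}(\log C)$ and

$$\Phi_\epsilon(N)=\big(\mathbb E_yv,\ \mathbb E_y[vv^T],\ \epsilon^{-1}\mathbb E_y[y\log C]\big).$$

This expression extends to $\epsilon=0$, continuously in $(\epsilon,a)$, with

$$\Phi_0(N)=\big(v_N,\ v_Nv_N^T,\ L_a(N)\big),\qquad v_N=\mathrm{upper}(\log N).$$

Let $\mathcal H$ be the closed convex hull of the range of $\Phi_0$. We show that $(0,\Gamma,\ell D_0)$ is an interior point of $\mathcal H$ for large $\ell$.

First, $\delta\,\Phi_0(\delta N)\to(0,0,L_a(N))$ as $\delta\to0$. This limit therefore belongs to the recession cone of $\mathcal H$. For a unit vector $z$, we also have

$$\delta\,L_a\big(I-(1-\delta)zz^T\big)\to(z^Ta)^2zz^T.$$

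The recession cone is closed and convex, so it contains $(0,0,Y)$ for every $Y\succeq0$.

Second, every pair $(m,\Gamma')$ with $\Gamma'\succ mm^T$ consists of the first two moments of a finitely supported law. Since $v_N$ ranges over the whole feature space, the projection of $\mathcal H$ to its first two components contains a full-dimensional simplex $\mathcal T$ with $(0,\Gamma)$ in its interior. Lift the vertices of $\mathcal T$ to $\mathcal H$, and choose $c$ such that their third components are all $\preceq cI$. Then

$$\mathcal T\times\{Y:Y\succeq cI\}\subset\mathcal H.$$

Thus $(0,\Gamma,\ell D_0)$ is an interior point whenever $\ell D_0\succ cI$.

In finite dimensions, such a point is interior to the convex hull of finitely many points $\Phi_0(N_j)$. This property survives small perturbations of those points. For all small $\epsilon>0$, and all topographies near $a$, there is therefore a law on the matrices $N_j$ with

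$$\mathbb E\,\Phi_\epsilon(N)=(0,\Gamma,\ell D_0).$$

By (4), the first component says that the geometric mean is exactly $I$. The other two then say that $C_v=\Gamma$ and $D=\eta D_0$, with $\eta=\epsilon\ell$. Finitely many such neighborhoods cover the unit sphere of topographies, which gives a common $\eta_0$. ∎
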